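# Detection Limits of Maximum-of-Differences Tests for Comparing Multivariate K-Sample Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-of-differences (MOD) test of Lan, Feng, Li and Tsai (2026) compares $K$ samples through the largest of $n$ local discrepancies, where $n$ is the pooled sample size. Its authors ask what can be gained by choosing the distance well or by varying the threshold. We study all tests that check $N\ge n$ linear inequalities in the sample labels, with coefficients and critical values that may be arbitrary functions of the unlabelled data. This class contains MOD for every such choice of distance and threshold. We assume that the two samples that differ have the same size, of order $n$. For a Gaussian mean shift $\mu$ of unknown direction, with identity covariance in any dimension $p$, the detection boundary of the class is
$$\|\mu\|^2\asymp\frac{\sqrt p}{n}\max\Big\{1,\frac{\sqrt{\min(n,p)}}{\log N}\Big\}.$$
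For $\beta$-Hölder densities in fixed dimension and $\log N=n^{o(1)}$, the $L_2$ boundary is $(n\log N)^{-\beta/(2\beta+p)}$. For $K=2$ and $\log^2n\ll p=O(n)$, MOD with the angular distance attains the Gaussian boundary. The lower bounds follow from a new inequality on the hypercube. In particular, a zero-field Ising model with interaction matrix $J$ changes the probability of an intersection of $N$ halfspaces by $O(\sqrt{\|J\|\log N})$, for $N$ at least the number of spins.

## 1 Introduction

Deciding whether several multivariate samples share one distribution is a basic task in genomics, economics and machine learning. Many procedures are consistent against fixed alternatives, so it is useful to compare them by the smallest differences that they detect.

Three approaches are relevant here. The first adds up squared discrepancies. It detects a Gaussian mean shift once $\|\mu\|^2\gg\sqrt p/n$, which is optimal (Bai and Saranadasa, 1996; Ramdas et al., 2015). It also attains the optimal $L_2$ rate $n^{-2\beta/(4\beta+p)}$ for Hölder densities (Ingster, 1987; Arias-Castro et al., 2018; Kim et al., 2022). The second approach counts edges in a similarity graph (Friedman and Rafsky, 1979; Chen and Friedman, 2017). The third takes the largest of many discrepancies, indexed by coordinates (Cai et al., 2014) or by neighborhoods (Rohde, 2011).

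The MOD test of Lan et al. (2026) joins the last two approaches. It connects observations that lie within distance $\tau$ of each other. It then maximizes, over the observations, the standardized difference between the "within" and "between" connection frequencies. The Gaussian example of that paper gives $\|\mu\|^2\ge C\sqrt{p\log n/n}$ as a sufficient condition for consistency. Its concluding section leaves open the optimal distance and the use of a varying $\tau$.

A maximum over fixed coordinates is known to be weak against dense signals (Arias-Castro et al., 2011). That fact does not settle these questions, because the neighborhoods of MOD are random and depend nonlinearly on the data. A distance could even be learned from the pooled sample, which may itself carry information about the alternative. We obtain a bound for all such choices in three steps.

- **(I.)** Pair the observations of two samples and hide which member of each pair belongs to which sample. Given the pairs, the test accepts when a vector of signs lies in a polytope.
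- **(II.)** Show that these signs, which are uniform under the null hypothesis, follow a weakly perturbed law under a suitable mixture of alternatives.
- **(III.)** Prove that no polytope with few facets notices the perturbation.

Matching tests then give the two boundaries in the abstract. Under the equal-size assumption stated there, any MOD test with polynomially many distances and thresholds misses the optimal Gaussian rate by a factor of order at least $\sqrt{\min(n,p)}/\log n$. In fixed dimension, such a test misses the optimal Hölder rate by a power of $n$.

Step (III) is the main difficulty. Its closest predecessor concerns Gaussian measure: De et al. (2023), building on Nazarov (2003), bound the effect of a dilation on a polytope by $O(\log N)$. They deduce that approximating a ball in $\mathbb R^p$ requires $2^{\Omega(\sqrt p)}$ facets. The invariance principle of Harsha et al. (2012) transfers Gaussian statements to the hypercube only when no coefficient is large, which excludes small neighborhoods. Kane (2014) bounds the noise sensitivity of arbitrary polytopes, and Chandrasekaran et al. (2026) extend such bounds to Ising models, but these results do not compare the probabilities assigned by two measures. The method of Raz and Tal (2019) does so through the $\ell_1$ mass of the second Fourier level, which can be of the order of the dimension for one halfspace. To our knowledge, neither our inequality nor the resulting boundaries have appeared before.

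Section 2 defines the class of tests and treats Gaussian mean shifts. Section 3 treats Hölder densities, and Section 4 discusses the limitations. The proofs are in the supplementary material that follows.

## 2 Methodology and theoretical results

### 2.1 Hypothesis Test

We observe $K$ independent samples in $\mathbb R^p$, where $K\ge2$ is fixed and sample $k$ consists of $n_k$ iid draws from $F_k$. The null hypothesis is $H_0:F_1=\cdots=F_K$. List the $n=\sum_kn_k$ observations in uniformly random order as the rows $X_1,\dots,X_n$ of a matrix $\mathbf X$. Let $g_i$ be the sample containing $X_i$, and let $G$ be the $n\times K$ matrix with $G_{ik}=I(g_i=k)$. We use the following condition.

**(C1)** The first two samples satisfy $n_1=n_2=m$, and $m\ge\gamma n$ for a fixed $\gamma>0$.

All limits are as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants that may change between occurrences.

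### 2.2 Maximum-Type Tests

Let $\mathcal M_N$ be the class of tests that reject exactly when
$$\max_{1\le l\le N}\{\langle v_l,G\rangle-t_l\}>0. \tag{1}$$
Here $v_l\in\mathbb R^{n\times K}$ and $t_l\in\mathbb R$ are arbitrary measurable functions of $\mathbf X$ and of independent auxiliary randomness. Permutation critical values are functions of this kind.

*Example I: MOD with any distance.* Let $A_{ij}\in\{0,1\}$ be any functions of $\mathbf X$, such as $I\{d(X_i,X_j)\le\tau\}$ with $d$ and $\tau$ computed from $\mathbf X$. Average $A_{ij}$ over $j\ne i$ in the sample of $X_i$, in the other samples, and in all samples. Call the results $\hat p_i^{in}$, $\hat p_i^{bet}$ and $q_i$. After simplifying its variance estimator, the MOD statistic is $T_\tau=\max_iT_{i,\tau}^2$, where
$$T_{i,\tau}=\frac{\hat p_i^{bet}-\hat p_i^{in}}{\{(\frac1{n-n_{g_i}}+\frac1{n_{g_i}-1})(1+\frac1n)q_i(1-q_i)\}^{1/2}},\qquad 0/0=0 .$$
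When $g_i=k$, this equals an affine function $T_{ik}(G)$. For a sufficiently large $B=B(\mathbf X)$, the event $T_\tau>z$ occurs exactly when $\pm T_{ik}(G)-B(1-G_{ik})>\sqrt z$ for some $i$, $k$ and sign. Thus MOD belongs to $\mathcal M_{2Kn}$ for every critical value $z=z(\mathbf X)\ge0$.

*Example II: varying thresholds.* As $\tau$ varies, each observation has at most $n$ distinct neighborhoods. The maximum of $T_\tau$ over all $\tau$ and over $D$ distances therefore gives a test in $\mathcal M_{2Kn^2D}$. Kernel weights and nearest-neighbor balls are covered in the same way.

### 2.3 An Inequality for Polytopes

Let $\upsilon$ denote the uniform distribution on $\{-1,1\}^m$.

**Theorem 1.** *Let $\mathcal P\subset\mathbb R^m$ be an intersection of $N\ge\max(m,2)$ closed halfspaces. The following bounds hold with a universal constant $C$.*

*(i) Let $s\in[-1,1]^m$ be an $L$-Lipschitz function of a standard Gaussian vector, and suppose that $s$ and $-s$ have the same law. Given $s$, let $\eta\in\{-1,1\}^m$ have independent coordinates with means $s_j$. Then*
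$$|P(\eta\in\mathcal P)-\upsilon(\mathcal P)|\le CL\sqrt{\log N}.$$

*(ii) If $P(\eta=x)\propto\exp(x^\top Jx/2)$ on $\{-1,1\}^m$ for a symmetric matrix $J$, then*
$$|P(\eta\in\mathcal P)-\upsilon(\mathcal P)|\le C\sqrt{\|J\|\log N}.$$

No condition is placed on the coefficients of the halfspaces, and the law of $\eta$ may be nearly singular with respect to $\upsilon$. The factor $\log N$ cannot be replaced by $o(\log N)$, since the proof of Theorem 2(i) would then contradict Theorem 2(ii).

**Remark 1.** A direct coupling of $\eta$ with uniform signs moves each mean by about $L$, which is too much for a sharp bound. We first add independent noise to the coordinates of $s$. This leaves the law of $\eta$ unchanged, and it allows a coupling that moves each mean by only about $L^2$.

### 2.4 Detection Boundary for Mean Shifts

Let $P_\mu$ be the law of the data when
$$F_1=N(\mu/2,I_p),\qquad F_2=N(-\mu/2,I_p),\qquad F_k=N(0,I_p)\ \ (k\ge3). \tag{2}$$
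Let $\bar P_\rho$ be the average of $P_\mu$ over the sphere $\|\mu\|^2=\rho$, and define
$$\rho_N=\frac{\sqrt p}{n}\max\Big\{1,\frac{\sqrt{\min(n,p)}}{\log N}\Big\}.$$

**Theorem 2.** *Assume Condition (C1) and model (2). Let $p\ge1$ and $N\ge n$ depend on $n$ in any way.*

*(i) If $\rho/\rho_N\to0$, then $\bar P_\rho(\text{reject})-P_0(\text{reject})\to0$ uniformly over the tests in $\mathcal M_N$.*

*(ii) If $\rho/\rho_N\to\infty$, there are tests in $\mathcal M_N$ with $P_0(\text{reject})\to0$ and $\inf_{\|\mu\|^2\ge\rho}P_\mu(\text{reject})\to1$.*

For a rotation-invariant test, such as MOD with the Euclidean distance, part (i) holds at every $\mu$ on the sphere. Theorem 2 also shows that the optimal rate $\sqrt p/n$ requires $\log N\gtrsim\sqrt{\min(n,p)}$.

Suppose that $N$ is polynomial in $n$ and $p\ge n$. Then $\rho_N\asymp\sqrt{p/n}/\log n$. Hence no distance, threshold or critical value computed from $\mathbf X$ can weaken the sufficient condition of Lan et al. (2026) by more than a factor of order $\log^{3/2}n$. To detect a shift of unit length, these tests need $n\log^2n\gtrsim p$, whereas a sum of squares needs only $n\gg\sqrt p$.

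### 2.5 Distance Selection

The tests in Theorem 2(ii) are not MOD tests. We next show that MOD itself reaches the boundary over a wide range of dimensions. Consider the angular distance $d(x,y)=\big\|x/\|x\|-y/\|y\|\big\|$, whose null median in model (2) is $\sqrt2$.

**Theorem 3.** *Assume Condition (C1) and model (2) with $K=2$, and let $p/\log^2n\to\infty$. Suppose that $\rho=\|\mu\|^2$ satisfies*
$$\frac{n\rho\log n}{p}\to a\in[0,\infty),\qquad\frac{n\rho^2\log n}{p}\to b\in[0,\infty).$$
*Put $\Lambda=e^{a/(2\pi)}\cosh\sqrt{b/(4\pi)}$. For the angular distance with $\tau=\sqrt2$ and every $x\in\mathbb R$,*
$$P_\mu(T_\tau-2\log n+\log\log n\le x)\to\exp(-\Lambda\pi^{-1/2}e^{-x/2}).$$

With the extreme value critical point, this test has limiting size $\alpha$ and limiting power $1-(1-\alpha)^\Lambda$. If $p=O(n)$, then $b=0$ and the power rises from $\alpha$ to 1 on the scale $\rho\asymp p/(n\log n)\asymp\rho_n$. Thus the angular distance is rate-optimal among all distances for MOD when $\log^2n\ll p=O(n)$. For larger $p$, it is within a factor $\sqrt{\log n}$ of the lower bound.

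## 3 Testing in a nonparametric setting

The loss persists in fixed dimension. Fix $p$, $\beta>0$ and $H>1$. Let $\mathcal H$ consist of the densities on $[0,1]^p$ satisfying two conditions. Their derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $H$, and those of the highest order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Suppose that each $F_k$ has a density $f_k\in\mathcal H$. Let $H_1(r)$ be the alternative $\|f_1-f_2\|_{L_2}\ge r$, and put
$$r_N=(n\log N)^{-\beta/(2\beta+p)}.$$

**Theorem 4.** *Assume Condition (C1), $N\ge n$ and $\log N=n^{o(1)}$.*

*(i) If $r/r_N\to0$, then every sequence of tests in $\mathcal M_N$ satisfies*
$$\inf_{H_1(r)}P(\text{reject})\le P_0(\text{reject})+o(1),$$
*where all samples are uniform under $P_0$.*

*(ii) If $r/r_N\to\infty$, there are tests in $\mathcal M_N$ whose rejection probability tends to 0 uniformly under $H_0$ and to 1 uniformly under $H_1(r)$.*

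The rate $r_N$ is the minimax rate for *estimating* a density from $n\log N$ observations. Testing is possible at the faster rate $n^{-2\beta/(4\beta+p)}$, but a maximum over polynomially many neighborhoods recovers only a logarithmic part of this advantage. There is no conflict with the optimality results of Rohde (2011), which concern localized differences.

## 4 Concluding remarks

In the two models studied here, we have found the exact order of the smallest difference detectable by a maximum of $N$ label contrasts. Optimizing the distance or varying the threshold cannot take MOD below this order. The results use none of the null approximations of Lan et al. (2026).

Three cases are not covered. First, our pairing argument needs two samples of equal size. Second, the covariance-adjusted version of MOD contains terms that are quadratic in the labels, so it is not of the form (1). Third, a distance trained on the labels falls outside the class. We also do not know whether MOD itself can attain $\rho_n$ when $p\gg n$.

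## Supplementary material

Section S.1 gives four lemmas, and Section S.2 proves the theorems. Besides standard stochastic calculus, Gaussian concentration and Pinsker's inequality, we use three published results.

**(F1)** (Caffarelli, 2000.) A density $e^{-V}$ on $\mathbb R^q$ with $\nabla^2V\succeq I/2$ is the law of a $\sqrt2$-Lipschitz function of a standard Gaussian vector.

**(F2)** (Davidson and Szarek, 2001.) Let $Z$ be a $q\times p$ standard Gaussian matrix. Each of the bounds $\|Z\|\le\sqrt p+2\sqrt q$ and $\lambda_{\min}(ZZ^\top)\ge(\sqrt p-2\sqrt q)_+^2$ holds with probability at least $1-e^{-q/2}$.

**(F3)** (Zaitsev, 1987.) Let $S$ be a sum of independent centered vectors in $\mathbb R^k$ of norm at most $\delta$, and let $Z$ be centered Gaussian with the same covariance. For a Borel set $B$ with $x$-neighborhood $B^x$,
$$P(S\in B)\le P(Z\in B^x)+C_ke^{-x/(C_k\delta)}.$$
The same holds with $S$ and $Z$ interchanged.

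## Section S.1: Lemmas

Write $\mathcal P=\{x:\langle w_l,x\rangle\le t_l,\ l\le N\}$. Let $\kappa(x)$ be the index of the first inequality that $x$ violates. For $x\in\mathcal P$, set $\kappa(x)=N+1$, and put $w_{N+1}=0$ and $\operatorname{sgn}0=0$.

For $a\in[-1,1]^m$, let $\Psi(a)$ be the probability that independent signs with means $a_j$ form a point of $\mathcal P$. Then $\Psi$ is a multilinear polynomial, $0\le\Psi\le1$ on $[-1,1]^m$, and $\Psi(0)=\upsilon(\mathcal P)$.

The first lemma is a pointwise form of the telescoping argument of Kane (2014).

**Lemma 1.** *For $x,x'\in\{-1,1\}^m$,*
$$|\Psi(x')-\Psi(x)|\le\operatorname{sgn}\langle w_{\kappa(x')},x'-x\rangle-\operatorname{sgn}\langle w_{\kappa(x)},x'-x\rangle .$$

*Proof.* Both sides vanish if $\kappa(x)=\kappa(x')$. Both sides are symmetric in $x$ and $x'$, so assume $\kappa(x')<\kappa(x)$. Inequality $\kappa(x')$ is violated by $x'$ and satisfied by $x$, so the first sign is 1. If $x\in\mathcal P$, both sides equal 1. Otherwise the left side is 0 and the right side is nonnegative. ∎

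The next lemma allows the base point to depend on the perturbation in any way.

**Lemma 2.** *Let $0<\lambda\le1$ and $\xi\sim N(0,I_m)$. Let $u$ be $\lambda\xi$ with each coordinate clipped to $[-1/16,1/16]$. Let $a$ be any random vector such that $a$ and $a+u$ lie in $[-7/8,7/8]^m$. Then*
$$E|\Psi(a+u)-\Psi(a)|\le C\sqrt{\lambda\log(N+1)} .$$

*Proof.* Given $(a,u)$, couple sign vectors $\eta$ and $\eta'$ with means $a$ and $a+u$, monotonically and independently in each coordinate. Then $\Delta=\eta'-\eta$ has $\Delta_j=2\operatorname{sgn}u_j$ with probability $|u_j|/2$, and $\Delta_j=0$ otherwise. Unconditionally, the $\Delta_j$ are iid with a symmetric law $\pi$.

By Lemma 1, it suffices to bound $|E\operatorname{sgn}\langle w_\kappa,\Delta\rangle|$ for $\kappa=\kappa(\eta)$ and for $\kappa=\kappa(\eta')$. This expectation would vanish if $\kappa$ and $\Delta$ were independent. Pinsker's inequality therefore bounds it by $\{2\mathcal I(\kappa;\Delta)\}^{1/2}$, where $\mathcal I$ denotes mutual information.

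Take $\kappa=\kappa(\eta)$. We generate $(\eta,\Delta)$ as follows.

1. Draw iid Bernoulli$(1/16)$ variables $\epsilon_j$, independent of $(a,u)$, and put $Y_j=\epsilon_ju_j$.
2. If $\epsilon_j=1$, set $\eta_j=-\operatorname{sgn}u_j$. Otherwise draw $\eta_j$ independently so that its overall mean given $(a,u)$ is $a_j$. This is possible because $(1-|a_j|)/2\ge1/16$.
3. Independently for each $j$, set $\Delta_j=\pm2$ with probability $8Y_j^\pm$, and $\Delta_j=0$ otherwise. Here $Y_j^\pm$ are the positive and negative parts of $Y_j$.

This gives the required joint law. The $Y_j$ are iid, and $\Delta$ is independent of $\eta$ given $Y$. For $\kappa=\kappa(\eta')$, use the same construction with $\eta'_j=+\operatorname{sgn}u_j$ when $\epsilon_j=1$, and with mean $a_j+u_j$.

Let $P_1$ be the law of $Y_1$. For another law $Q_1$, let $\pi_{Q_1}$ be the law produced by step 3. The variables $Y_1^\pm$ are bounded by $\lambda|\xi_1|$, so they are sub-Gaussian at scale $C\lambda$. The variational formula for relative entropy gives
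$$|E_{Q_1}Y_1^\pm-E_{P_1}Y_1^\pm|\le C\lambda\,\mathrm{KL}(Q_1\|P_1)^{1/2}.$$
Since $\pi(\pm2)\ge c\lambda$ and $\pi(0)\ge1/2$, it follows that
$$\mathrm{KL}(\pi_{Q_1}\|\pi)\le\chi^2(\pi_{Q_1}\|\pi)\le C\lambda\,\mathrm{KL}(Q_1\|P_1).$$

This inequality tensorizes, as in Ahlswede and Gács (1976). Let $Y$ have any law $Q$, and generate $\Delta$ by step 3. Then $\Delta_j$ is independent of $\Delta_{<j}$ given $Y_{<j}$, so the chain rule and convexity give
$$\mathrm{KL}(Q_\Delta\|\pi^{\otimes m})\le\sum_jE\,\mathrm{KL}(Q_{\Delta_j|Y_{<j}}\|\pi)\le C\lambda\sum_jE\,\mathrm{KL}(Q_{Y_j|Y_{<j}}\|P_1)=C\lambda\,\mathrm{KL}(Q\|P_1^{\otimes m}).$$
Apply this to the law of $Y$ given $\kappa$, and average over $\kappa$. We obtain $\mathcal I(\kappa;\Delta)\le C\lambda\,\mathcal I(\kappa;Y)\le C\lambda\log(N+1)$. ∎

We now describe the pairing. Let $\eta_1,\dots,\eta_m$ be uniform signs, independent of the data. Let $(U_j,V_j)$ consist of the $j$th observations of samples 1 and 2, in that order if $\eta_j=1$ and in reverse order otherwise. Let $\mathcal D$ comprise these pairs, the other labelled samples, an independent uniform ordering of all $n$ points, and the auxiliary randomness of the test.

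**Lemma 3.** *Let $P_0$ be a null law and $\bar P$ a mixture of alternatives. Let $\nu_{\mathcal D}$ be any version of the conditional law of $\eta$ given $\mathcal D$ under $\bar P$. Every test in $\mathcal M_N$ satisfies*
$$|\bar P(\text{reject})-P_0(\text{reject})|\le\mathrm{TV}(\bar P^{\mathcal D},P_0^{\mathcal D})+E_0\sup_{\mathcal P}|\nu_{\mathcal D}(\mathcal P)-\upsilon(\mathcal P)|,$$
*where the superscript denotes the law of $\mathcal D$ and the supremum is over intersections of $N$ halfspaces.*

*Proof.* The matrix $\mathbf X$ is a function of $\mathcal D$, and $G$ is affine in $\eta$ given $\mathcal D$. By (1), the test accepts exactly when $\eta$ lies in a polytope $\mathcal P_{\mathcal D}$. Its acceptance probability is $\bar E\,\nu_{\mathcal D}(\mathcal P_{\mathcal D})$ under $\bar P$ and $E_0\,\upsilon(\mathcal P_{\mathcal D})$ under $P_0$. Replacing $\bar E$ by $E_0$ costs at most the total variation term. ∎

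The last lemma uses a random polytope, in the manner of Nazarov (2003) and De et al. (2023). Put $\sigma_i=G_{i1}-G_{i2}$.

**Lemma 4.** *Let $N\to\infty$, let $\delta\ge1/\log N$ be bounded, and let $c_n>0$. Let $A$ be an $n\times n$ function of $\mathbf X$ that is positive semidefinite with probability tending to 1. Put $Q=\sigma^\top A\sigma/c_n$. Suppose that $Q=1+O_P(\delta)$ under the null and that $(Q-1)/\delta\to\infty$ in probability under the alternative, with all these statements holding uniformly. Then some tests in $\mathcal M_N$ have both error probabilities tending to 0 uniformly.*

*Proof.* Let $N'=\lfloor N/2\rfloor$, and draw independent $\xi_1,\dots,\xi_{N'}\sim N(0,I_n)$. Given the data, the contrasts $\langle A^{1/2}\xi_l,\sigma\rangle$ are iid $N(0,c_nQ)$. With $b_N=2\log N'-\log\log N'$, the Gaussian extreme value theorem gives
$$\max_l\langle A^{1/2}\xi_l,\sigma\rangle^2=c_nb_NQ\{1+O_P(1/\log N)\}.$$
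Choose $\omega\to\infty$ so slowly that $Q\ge1+3\delta\omega$ with probability tending to 1 under the alternative. Reject when $A$ is positive semidefinite and the maximum exceeds $c_nb_N(1+\delta\omega)$. This test has the form (1), and both error probabilities vanish. ∎

## Section S.2: Proof of Theorems

### S.2.1 Proof of Theorem 1

For part (i), we must bound $|E\Psi(s)-\Psi(0)|$. We may assume $0<L^2\log N\le c_0$ for a small universal $c_0$. Since $m\le N$, any error of the form $Cme^{-c/L^2}$ is then at most $CL$. We call such errors negligible.

By Gaussian concentration, clipping every $s_j$ to $[-1/20,1/20]$ changes $s$ with negligible probability. Clipping preserves symmetry and the Lipschitz bound. We therefore assume $|s_j|\le1/20$ and $Es=0$.

**Step I: adding independent noise.** Write $s=S(B_1)$, where $B$ is a Brownian motion and $S$ is $L$-Lipschitz. By Itô's formula,
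$$s_t:=E(s\mid B_r,\ r\le t)=\int_0^t\Gamma_r\,dB_r,\qquad\|\Gamma_r\|\le L,$$
because $\Gamma_r$ is a Gaussian average of the Jacobian of $S$.

Let $B'$ be an independent $m$-dimensional Brownian motion. Let $z_j$ be its $j$th coordinate, stopped on reaching $\pm\pi/2$, and call $j$ active until that time. The process $M_{j,t}=e^{t/2}\cos z_{j,t}$ is a martingale with mean 1, and it is zero once $j$ is inactive. For $0\le t\le1$, define
$$b_{j,t}=z_{j,t}/4+s_{j,t}M_{j,t}.$$
Then $b_0=0$ and $|b_{j,t}|\le\pi/8+\sqrt e/20<1/2$. Given $B$, the coordinates of $b_1$ are independent with means $s_j$. Multilinearity therefore gives
$$E\Psi(b_1)=E\Psi(s). \tag{S.1}$$

**Step II: removing the off-diagonal covariation.** We have $db_t=D_t\,dB'_t+H_t\,dB_t$, where $H_t=\operatorname{diag}(M_t)\Gamma_t$ and $D_t$ is diagonal with
$$(D_t)_{jj}=I(j\text{ active})\,\big(1/4-s_{j,t}e^{t/2}\sin z_{j,t}\big).$$
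The inactive rows of both matrices vanish. On the active block, $D_t\succeq I/8$ and $H_tH_t^\top\preceq eL^2I$, so
$$D_t^2\preceq D_t^2+H_tH_t^\top\preceq(D_t+11L^2I)^2.$$
Put $R_t=(D_t^2+H_tH_t^\top)^{1/2}$. Operator monotonicity of the square root yields
$$0\preceq R_t-D_t\preceq11L^2I. \tag{S.2}$$

After enlarging the probability space, $b_t=\int_0^tR_r\,dW_r$ for an $m$-dimensional Brownian motion $W$ (Karatzas and Shreve, 1991, Theorem 3.4.2). Define $a_t=\int_0^tD_r\,dW_r$. Let $T$ be the first time that $\max_j|b_{j,t}-a_{j,t}|=1/4$, or $T=1$ if this does not happen by time 1. By (S.2) and the exponential martingale inequality, $P(T<1)\le2me^{-c/L^4}$, which is negligible.

Up to time $T$, the process $a_t$ stays in $[-3/4,3/4]^m$. Its quadratic covariation is diagonal, and $\partial_j^2\Psi=0$. As in Wu's (2020) version of the Raz–Tal argument, Itô's formula shows that $\Psi(a_{t\wedge T})$ is a bounded martingale. Hence
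$$E\Psi(a_T)=\Psi(0). \tag{S.3}$$

**Step III: splitting the difference into two Gaussian vectors.** The idea of this step is from Song (2026, Lemma 2.4). Put $\lambda=11L^2/2$ and $A_t=I(t\le T)(R_t-D_t)/(2\lambda)$, so that $0\preceq A_t\preceq I$. With a further independent Brownian motion $W'$, set
$$\xi^{(1)},\xi^{(2)}=\int_0^1A_t\,dW_t\pm\int_0^1(I-A_t^2)^{1/2}\,dW'_t.$$
By Lévy's characterization, each vector is $N(0,I_m)$. Moreover, $b_T-a_T=\lambda\xi^{(1)}+\lambda\xi^{(2)}$.

Clip $\lambda\xi^{(1)}$ and $\lambda\xi^{(2)}$ as in Lemma 2 to obtain $u^{(1)}$ and $u^{(2)}$. This changes them with negligible probability. The points $a_T$, $a_T+u^{(1)}$ and $a_T+u^{(1)}+u^{(2)}$ all lie in $[-7/8,7/8]^m$. Two applications of Lemma 2 give
$$E|\Psi(b_T)-\Psi(a_T)|\le CL\sqrt{\log N}.$$
Together with (S.1), (S.3) and the bound on $P(T<1)$, this proves (i).

**Step IV: Ising models.** Adding $\|J\|I$ to $J$ does not change the law and at most doubles the norm. So we may assume $J\succeq0$, and also $\|J\|\le1/2$, since otherwise the bound is trivial.

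We use the Hubbard–Stratonovich transform, as in Bauerschmidt and Bodineau (2019). Give $(\eta,y)$ the joint density proportional to $\exp(-\|y\|^2/2+\langle J^{1/2}y,\eta\rangle)$. Then $\eta$ has the required law. Given $y$, its coordinates are independent with mean vector $s=\tanh(J^{1/2}y)$.

The density of $y$ is proportional to $e^{-\|y\|^2/2}\prod_j\cosh(J^{1/2}y)_j$. It is even, and its negative logarithm has Hessian at least $I-J\succeq I/2$. By (F1), part (i) applies with $L^2=2\|J\|$. ∎

### S.2.2 Proof of Theorem 2

Put $\theta=\mu/\sqrt2$. If $\theta$ and $\theta'$ are independent and uniform on the sphere $\|\theta\|^2=\rho/2$, the even moments of $\langle\theta,\theta'\rangle$ are at most those of $N(0,\rho^2/(4p))$. Hence
$$1+\chi^2(\bar P_\rho\|P_0)=Ee^{m\langle\theta,\theta'\rangle}\le e^{m^2\rho^2/(8p)}.$$
This classical bound proves (i) when $\rho_N=\sqrt p/n$. Otherwise, put $\varepsilon=\rho(n/p+\sqrt{n/p})$, so that $\varepsilon\log N\le2\rho/\rho_N\to0$.

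**Step I: the pairs reveal little.** Let $Z$ be the $m\times p$ matrix with rows $Z_j=(U_j-V_j)/\sqrt2$. Given $(\theta,\eta)$, these rows are independent $N(\eta_j\theta,I_p)$ vectors. The rest of $\mathcal D$ is independent of $(\theta,\eta,Z)$ and has its null law.

Averaging over $\eta_j$, the likelihood ratio of $Z_j$ is $e^{-\|\theta\|^2/2}\cosh\langle\theta,Z_j\rangle$. Therefore
$$1+\chi^2(\bar P_\rho^{\mathcal D}\|P_0^{\mathcal D})=E\cosh^m\langle\theta,\theta'\rangle\le Ee^{m\langle\theta,\theta'\rangle^2/2}\le\{1-m\rho^2/(4p)\}^{-1/2},$$
and $\mathrm{TV}(\bar P_\rho^{\mathcal D},P_0^{\mathcal D})\le C\varepsilon$.

Let $\tilde P$ be the mixture with $\tilde\theta\sim N(0,vI_p)$, where $v=\rho/(2p)$. Couple $\tilde\theta$ and $\theta$ so that they have the same direction. Then $E\|\tilde\theta-\theta\|^2=vE(\chi_p-\sqrt p)^2\le2v$. Pinsker's inequality gives $\mathrm{TV}(\tilde P,\bar P_\rho)\le\sqrt{mv/2}\le\sqrt\varepsilon$.

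**Step II: the signs form an Ising model.** Integrating out $\tilde\theta$ shows that, under $\tilde P$,
$$\nu_{\mathcal D}(x)\propto\exp\Big\{\frac{v\,x^\top ZZ^\top x}{2(1+mv)}\Big\}.$$
Since $\|x\|^2=m$, this is the law in Theorem 1(ii) with
$$J=\frac{v}{1+mv}\{ZZ^\top-\lambda_{\min}(ZZ^\top)I\}.$$
Under $P_0$, (F2) places the spectrum of $ZZ^\top$ in an interval of length at most $16(m+\sqrt{mp})$, with probability at least $1-2e^{-m/2}$. On that event, $\|J\|\le8\varepsilon$. Apply Lemma 3 to $\tilde P$, and then use Theorem 1(ii) and Step I. We obtain
$$|\bar P_\rho(\text{reject})-P_0(\text{reject})|\le C\sqrt{\varepsilon\log N}+2e^{-m/2},$$
which proves (i).

**Step III: a matching test.** Put $\lambda=(\sqrt{p-1}-2\sqrt n)_+^2$, $A=\mathbf X\mathbf X^\top-\lambda I$ and $d=p-\lambda$. Then $d\asymp\sqrt{p\min(n,p)}$. Projecting the observations onto a $(p-1)$-dimensional subspace orthogonal to $\mu$ leaves a standard Gaussian matrix. By (F2), $A\succeq0$ with probability tending to 1, uniformly in $\mu$.

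Since $\mathbf X^\top\sigma\sim N(m\mu,2mI_p)$, the variable $\sigma^\top A\sigma/(2m)+\lambda$ is noncentral $\chi_p^2$ with parameter $m\|\mu\|^2/2$. Thus
$$\frac{\sigma^\top A\sigma}{2md}=1+\frac{m\|\mu\|^2}{2d}+O_P\Big(\frac{\sqrt p+\sqrt m\|\mu\|}{d}\Big).$$
Take $\delta=\max(1/\log N,\sqrt p/d)$, which is of order $n\rho_N/d$. If $\|\mu\|^2/\rho_N\to\infty$, the second term dominates both $\delta$ and the remainder. Lemma 4 proves (ii). ∎

### S.2.3 Proof of Theorem 3

We use the Poisson approximation scheme of Cai et al. (2014). Condition on the labels, and write $X_i=\sigma_i\mu/2+Z_i$ with iid $Z_i\sim N(0,I_p)$. Put $x_i=X_i/\|X_i\|$ and $\ell=\log n$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Step I: linearization.** Here $A_{ij}=I(\langle x_i,x_j\rangle\ge0)$. Using $\sum_{j\ne i}\sigma_j=-\sigma_i$, direct calculation gives
$$T_{i,\tau}^2=\frac{(n-1)\{\sum_{j\ne i}\sigma_j(A_{ij}-q_i)\}^2}{(n-2)(n+1)q_i(1-q_i)}.$$
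For $j\ne i$, we have $E(A_{ij}\mid X_i)=\Phi(\sigma_j\langle x_i,\mu\rangle/2)$. The labels are balanced, so Hoeffding's inequality gives $\max_i|q_i-1/2|=O_P(\sqrt{\ell/n})$. Consequently, uniformly in $i$,
$$|T_{i,\tau}|=|Y_i|\{1+O_P(\ell/n)\}+O_P(n^{-1/2}),\qquad Y_i=n^{-1/2}\sum_{j\ne i}\sigma_j\operatorname{sgn}\langle x_i,x_j\rangle .$$
Set $t^2=2\ell-\log\ell+x$, so that $2n\bar\Phi(t)\to\pi^{-1/2}e^{-x/2}$. By the method of factorial moments, it suffices to prove that, for each fixed $k$,
$$P(|Y_i|>t\text{ for all }i\in\mathcal S)=\{2\Lambda\bar\Phi(t)\}^k\{1+o(1)\} \tag{S.4}$$
uniformly over index sets $\mathcal S$ of size $k$.

**Step II: conditional moments.** Put $\zeta_i=\langle Z_i,\mu\rangle/\sqrt\rho$, using any fixed unit direction if $\mu=0$. For a large $C=C_k$, there is an event $\mathcal G$ of probability at least $1-n^{-2k}$ on which, for distinct $i,l\in\mathcal S$,
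$$\big|\|Z_i\|^2-p\big|\le C\sqrt{p\ell},\qquad|\langle Z_i,Z_l\rangle|\le C\sqrt{p\ell},\qquad|\zeta_i|\le C\sqrt\ell.$$
Both $\rho$ and $\rho^2$ are $O\{p/(n\ell)\}$. On $\mathcal G$ it follows that $\langle x_i,\mu\rangle=O(n^{-1/2})$ and
$$\langle x_i,x_l\rangle=\langle Z_i,Z_l\rangle/p+O(\ell/p+n^{-1/2}).$$

Condition on $(X_i)_{i\in\mathcal S}$ in $\mathcal G$. Up to $O(n^{-1/2})$, the vector $(Y_i)_{i\in\mathcal S}$ is a sum of $n-k$ independent vectors of norm $O(n^{-1/2})$. Its $i$th mean is
$$\frac{n-k}{\sqrt n}\{2\Phi(\langle x_i,\mu\rangle/2)-1\}=\theta_i+o(1/t),\qquad\theta_i=\sqrt{\frac n{2\pi p}}\Big(\frac{\sigma_i\rho}2+\sqrt\rho\,\zeta_i\Big)=O(1).$$
The mean shift changes each sign with probability $O(n^{-1/2})$. Hence the covariances are $(2/\pi)\arcsin\langle x_i,x_l\rangle+O(n^{-1/2})$. As $p\gg\ell^2$, the covariance matrix is $I+R$ with $\|R\|=o(1/t)$.

**Step III: joint tails.** Apply (F3) with neighborhoods of radius $n^{-1/4}$. Its additive error is smaller than every power of $n$. Moving $t$ by $O(n^{-1/4})$ changes the Gaussian tails below by a factor $1+o(1)$.

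Fix signs $e=(e_i)_{i\in\mathcal S}$. The Gaussian mass of $\{e_iy_i>t,\ i\in\mathcal S\}$ is asymptotically carried by $t<e_iy_i\le t+1$. On that region, the expansion $(I+R)^{-1}=I-R+O(\|R\|^2)$ shows that $R$ multiplies the density by $\exp\{t^2e^\top Re/2+o(1)\}$. Thus, uniformly on $\mathcal G$, the conditional probability that all $e_iY_i>t$ is
$$\bar\Phi(t)^k\exp\Big\{\sum_i\big(te_i\theta_i-\theta_i^2/2\big)+\frac{2t^2}{\pi p}\sum_{i<l}e_ie_l\langle Z_i,Z_l\rangle+o(1)\Big\}.$$

The variables $t\theta_i$ are independent Gaussians. Their means tend to $\sigma_i\sqrt{b/(4\pi)}$ and their variances tend to $a/\pi$. For every fixed real $y$,
$$E\exp(yt^2\langle Z_i,Z_l\rangle/p)=(1-y^2t^4/p^2)^{-p/2}\to1.$$
So $\theta_i^2$ and the last sum in the exponent, with its coefficient, tend to 0 in probability. By Hölder's inequality, the exponential is uniformly integrable. Its expectation over $\mathcal G$ therefore tends to
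$$\prod_{i\in\mathcal S}\exp\{e_i\sigma_i\sqrt{b/(4\pi)}+a/(2\pi)\}.$$
Summing over $e$ gives $(2\Lambda)^k$, whatever the labels in $\mathcal S$. Since $P(\mathcal G^c)=o\{\bar\Phi(t)^k\}$, this proves (S.4). ∎

### S.2.4 Proof of Theorem 4

**Step I: a mixture of alternatives.** We use a Gaussian version of the prior of Ingster (1987). Enlarging $r$ only shrinks $H_1(r)$, so we may assume $r\ge r_N/\log n$.

Divide $[0,1]^p$ into $M=k^p$ equal cubes, indexed by $b\in\{0,\dots,k-1\}^p$. Fix a smooth $\psi\not\equiv0$, supported in $(0,1)^p$, with $|\psi|\le1$ and $\int\psi=0$. For $y\sim N(0,I_M)$, set
$$h(x)=\vartheta\sum_b\tanh(y_b)\,\psi(kx-b),\qquad\vartheta=c_1k^{-\beta}.$$
Take $f_1=1+h$ and $f_2=1-h$, and let the other samples be uniform. For small $c_1$ and large $k$, these densities belong to $\mathcal H$. Choose $k=\lfloor c_2r^{-1/\beta}\rfloor$ with $c_2$ small. By the law of large numbers, $\|f_1-f_2\|_{L_2}\ge r$ with prior probability tending to 1. Moreover,
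$$M=n^{p/(2\beta+p)+o(1)},\qquad\varepsilon:=n\vartheta^2/M\asymp nr^{2+p/\beta}=o(1/\log N).$$

Let $\bar P$ be the resulting mixture. Given $y$, the density of $(U_j,V_j,\eta_j)$ is
$$\tfrac12\big[1-h(U_j)h(V_j)+\eta_j\{h(U_j)-h(V_j)\}\big].$$
Let $h'$ be an independent copy of $h$. The even moments of $\int hh'$ are at most those of $N(0,\vartheta^4/M)$. Since $\int h=0$,
$$1+\chi^2(\bar P^{\mathcal D}\|P_0^{\mathcal D})=E\Big\{1+\Big(\int hh'\Big)^2\Big\}^m\le(1-2m\vartheta^4/M)^{-1/2}\to1.$$

**Step II: the conditional law of the signs.** Given $(\mathcal D,y)$, the $\eta_j$ are independent with means
$$s_j(y)=\frac{h(U_j)-h(V_j)}{1-h(U_j)h(V_j)}.$$
Given $\mathcal D$, the density of $y$ is proportional to $e^{-\|y\|^2/2}\prod_j\{1-h(U_j)h(V_j)\}$. This density is even, and $s$ is odd in $y$.

Under $P_0$, Chernoff's bound shows that every cube contains at most $4m/M$ of the $2m$ paired points, with probability tending to 1. Work on this event. Each pair involves at most two coordinates of $y$, and each coordinate occurs in at most $4m/M$ pairs.

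The second derivatives of $\log\{1-h(U_j)h(V_j)\}$ in $y$ are $O(\vartheta^2)$. Hence the Hessian of their sum has norm at most $C\varepsilon\le1/2$, and (F1) applies to $y$. The first derivatives of $s_j$ are $O(\vartheta)$, so the row and column sums of the Jacobian show that $s$ is $C\sqrt\varepsilon$-Lipschitz in $y$. Theorem 1(i) now gives
$$\sup_{\mathcal P}|\nu_{\mathcal D}(\mathcal P)-\upsilon(\mathcal P)|\le C\sqrt{\varepsilon\log N}\to0.$$
Lemma 3 completes the proof of (i).

**Step III: a matching test.** Now take $k=\lceil r_N^{-1/\beta}\rceil$ and $M=k^p$. Let $\Pi$ be the $L_2$ projection onto functions that are polynomials of degree less than $\beta$ on each cube. Its kernel satisfies $\Pi(x,x)\le C_1M$. By Taylor's theorem, $\|f-\Pi f\|_{L_2}\le Cr_N$ for $f\in\mathcal H$. Thus $\Delta:=\|\Pi(f_1-f_2)\|_{L_2}$ is at least $r/2$ under $H_1(r)$ for large $n$.

Put $A_{ij}=\Pi(X_i,X_j)$ for $i\ne j$, and $A_{ii}=C_1M$. Then $A\succeq0$ and
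$$\sigma^\top A\sigma=2mC_1M+U,\qquad U=\sum_{i\ne j}\sigma_i\sigma_j\Pi(X_i,X_j).$$
We have
$$EU=m^2\Delta^2-m\big(\|\Pi f_1\|_{L_2}^2+\|\Pi f_2\|_{L_2}^2\big)=m^2\Delta^2+O(n).$$
Since the densities are bounded, $E\Pi(X_i,X_j)^2\le CM$ for $i\ne j$. Also,
$$\sum_{j\ne i}\sigma_j\Pi f_{g_j}=m\Pi(f_1-f_2)-\sigma_i\Pi f_{g_i}.$$
The Hoeffding decomposition therefore gives $\operatorname{var}U\le C(n^2M+n^3\Delta^2)$. With $\chi=m\Delta^2/(2C_1M)$,
$$\frac{\sigma^\top A\sigma}{2mC_1M}=1+\chi+O_P\big\{\sqrt{(1+\chi)/M}\big\}.$$
Under $H_0$, $\chi=0$. Under $H_1(r)$, $\chi\ge c(r/r_N)^2/\log N$. Finally, $M^{-1/2}=o(1/\log N)$. Lemma 4 with $\delta=1/\log N$ proves (ii). ∎
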